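# A SHORT PROOF OF AN EXPONENTIAL INEQUALITY FOR GENERALIZED L-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof, with the original constants, of the Baklanov–Borisov tail bound for generalized L-statistics of centered order statistics from an exponential sample, with kernels of at most power growth. The Bernstein inequality in Banach spaces and the verification of its moment conditions are replaced by the integration of one exact derivative. Under the same assumptions, the argument also gives a bound whose exponential rate cannot be improved.

*Keywords:* order statistics, generalized L-statistics, exponential distribution, exponential upper bounds, Lipschitz functions.

## 1. INTRODUCTION

Let $X_{n:1}\leqslant\dots\leqslant X_{n:n}$ be the ordered values of independent observations $X_1,\dots,X_n$ with a common distribution. A *generalized L-statistic* is a sum

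$$\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i})$$

with measurable kernels $h_{ni}\colon\mathbb R\to\mathbb R$. Linear kernels give the classical L-statistics. Such sums go back to Zitikis [12]. Borisov and Baklanov obtained moment inequalities for them in [2] and, for uniform samples, tail bounds in [3]. Our subject is the main inequality of Baklanov and Borisov [1, Theorem 1], which concerns exponential samples and kernels of at most power growth. The limit theorems of [1] are independent of it and are not considered here.

In [1], the statistic is bounded in terms of a norm of a sum of independent random elements, and the main difficulty is the concentration of this norm. The earlier work that bears on this step falls into three groups.

The first group uses Yurinskii's martingale decomposition [11]. It includes the Bernstein inequality of Pinelis and Sakhanenko [8] for sums in Banach spaces, on which the proof in [1] rests. To apply it, one embeds the statistic in a function space and bounds the absolute moments of all orders of the summands.

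The second group uses the covariance representation for infinitely divisible laws; see Houdré [4] and Houdré, Marchal, and Reynaud-Bouret [5]. This approach gives sharp constants. It requires an interpolation between Lévy measures, a differential inequality for the Laplace transform, and a truncation argument.

The third group uses the entropy method. The inequalities of Maurer and Pontil [6] apply to general subexponential variables, but their constants are larger than those needed here.

In this paper, the concentration step is carried out by one-variable calculus. We write a Lipschitz function as $F=g-g'$ and compare $\mathrm e^{F(t)-t}$ with the derivative of $-\mathrm e^{g(t)-t}$. The only moments of the exponential law that enter are its mean and variance, and no concentration theorem is quoted.

Several ingredients are borrowed. The reduction to a weighted norm by Rényi's representation [9] and the estimate of the mean of this norm follow [1], except that we treat the two cases of that estimate together. Integrating out one variable at a time is Yurinskii's argument in elementary form. The equation $g-g'=F$ is, up to sign and centering, the Stein equation of the exponential law (see [7]), and our integration amounts to a monotone change of variable, as in transportation proofs [10]. The inequality in the lemma below is itself known: it follows from formula (2.3) of [5] with the Lévy measure $u^{-1}\mathrm e^{-u}\,\mathrm du$, $u>0$. Our contribution is its direct proof, which we have not found in the literature, and the resulting elementary proof of the theorem of [1].

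## 2. PROBABILITY INEQUALITIES

From now on, the observations have density $\mathrm e^{-t}$, $t>0$, and

$$\overline\Phi_n=\sum_{i=1}^n h_{ni}(X_{n:i}-\mathbb EX_{n:i}).$$

We assume that, for some $m\geqslant1$, $a_{ni}\geqslant0$, and $b_{ni}>0$,

$$|h_{ni}(x)|\leqslant a_{ni}+b_{ni}|x|^m,\qquad x\in\mathbb R,\quad i=1,\dots,n. \tag{1}$$

The constants of [1] can be written as follows. Put

$$w_i=\frac1{n+1-i}\Bigl(\sum_{k=i}^n b_{nk}\Bigr)^{1/m},\qquad v_k=\sum_{i=1}^k\frac1{(n+1-i)^2},$$

$$\Lambda=\sum_{i=1}^n a_{ni},\qquad B^2=\sum_{i=1}^n w_i^2,\qquad H=\max_{1\leqslant i\leqslant n}w_i,$$

$$\beta=\Bigl(\sum_{k=1}^n b_{nk}^{r/m}v_k^{r/2}\Bigr)^{1/r},\qquad r=\min\{m,2\}.$$

For $m<2$, the last formula reads $\beta^m=\sum_k b_{nk}v_k^{m/2}$. For $m\geqslant2$, changing the order of summation gives $\beta^2=\sum_i(n+1-i)^{-2}\sum_{k\geqslant i}b_{nk}^{2/m}$. These are the two cases of the definition of $\beta$ in [1].

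**THEOREM 1** (Baklanov and Borisov [1]). *For a standard exponential sample and kernels satisfying* (1), *we have, for every $y\geqslant\Lambda$,*

$$\mathbb P\{|\overline\Phi_n|\geqslant y\}\leqslant\exp\left\{-\frac{(y-\Lambda)^{2/m}-2\beta y^{1/m}}{2(B^2+Hy^{1/m})}\right\}. \tag{2}$$

*Remark.* In [1], the bound is stated for $\mathbb P\{\overline\Phi_n\geqslant y\}$, and the range $y\geqslant\Lambda$ is implicit. This restriction cannot be dropped: take $m=1$, $h_{ni}\equiv a_{ni}>0$, and $y=0$.

The same argument yields the following complement, which is not needed for Theorem 1.

**THEOREM 2.** *Under the assumptions of Theorem 1, for every $x>0$,*

$$\mathbb P\{|\overline\Phi_n|\geqslant\Lambda+(\beta+x)^m\}\leqslant\Bigl(1+\frac{Hx}{B^2}\Bigr)^{B^2/H^2}\mathrm e^{-x/H}. \tag{3}$$

*If $h_{ni}(t)=a_{ni}+b_{ni}|t|^m$ for all $i$, then the logarithm of the left-hand side is asymptotic to $-x/H$ as $x\to\infty$, with $n$ and the kernels fixed.*

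In the same regime, the exponent in (2) is asymptotic to $-x/(2H)$.

As an illustration, take $h_{ni}(t)=|t|$ and $m=1$. Then $w_i=1$, $B^2=n$, and $H=1$. Since $v_k\leqslant2/(n+1-k)$, we have $\beta\leqslant2\sqrt{2n}$, and (3) gives

$$\mathbb P\Bigl\{\sum_{i=1}^n|X_{n:i}-\mathbb EX_{n:i}|\geqslant2\sqrt{2n}+x\Bigr\}\leqslant\Bigl(1+\frac xn\Bigr)^n\mathrm e^{-x},\qquad x>0.$$

The right-hand side is the Chernoff bound for the event $\sum_i(X_i-1)\geqslant x$.

Both theorems follow from one lemma. For $|u|<1$, put

$$\psi(u)=-u-\ln(1-u)=\sum_{k\geqslant2}\frac{u^k}k .$$

The series shows that

$$\psi(u)\leqslant\psi(\theta)\leqslant\frac{\theta^2}{2(1-\theta)}\qquad\text{for }|u|\leqslant\theta<1. \tag{4}$$

**LEMMA.** *Let $Z=(Z_1,\dots,Z_n)$ have independent standard exponential coordinates. Suppose that $F\colon[0,\infty)^n\to\mathbb R$ is Lipschitz in its $i$th argument with constant $\theta_i<1$, $i=1,\dots,n$. Then*

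$$\mathbb E\,\mathrm e^{F(Z)}\leqslant\exp\Bigl\{\mathbb EF(Z)+\sum_{i=1}^n\psi(\theta_i)\Bigr\}.$$

*Proof of the lemma.* First let $n=1$ and $\theta=\theta_1$. Define

$$g(t)=\mathbb EF(t+Z)=\mathrm e^t\int_t^\infty F(s)\mathrm e^{-s}\,\mathrm ds,\qquad t\geqslant0.$$

The second expression shows that $g$ is continuously differentiable and $F=g-g'$. The first shows that $|g'|\leqslant\theta$, so that $g(t)-t\to-\infty$ as $t\to\infty$. By (4),

$$\mathrm e^{-g'}=\mathrm e^{\psi(g')}(1-g')\leqslant\mathrm e^{\psi(\theta)}(1-g').$$

Therefore,

$$\mathbb E\,\mathrm e^{F(Z)}=\int_0^\infty\mathrm e^{-g'(t)}\mathrm e^{g(t)-t}\,\mathrm dt\leqslant\mathrm e^{\psi(\theta)}\int_0^\infty(1-g'(t))\,\mathrm e^{g(t)-t}\,\mathrm dt=\mathrm e^{\psi(\theta)+g(0)}.$$

Since $g(0)=\mathbb EF(Z)$, this settles the case $n=1$.

For $n>1$, apply this case to the last argument of $F$, with the others fixed. It gives

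$$\mathbb E\,\mathrm e^{F(Z)}\leqslant\mathrm e^{\psi(\theta_n)}\,\mathbb E\,\mathrm e^{G(Z_1,\dots,Z_{n-1})},\qquad G(z_1,\dots,z_{n-1})=\mathbb EF(z_1,\dots,z_{n-1},Z_n).$$

Averaging preserves the mean and the Lipschitz bounds $\theta_1,\dots,\theta_{n-1}$, so the induction hypothesis applies to $G$. $\square$

*Proof of Theorem 1.* The order statistics have density $n!\,\mathrm e^{-\sum x_i}$ on the set $0<x_1<\dots<x_n$. With $x_0=0$, the substitution $z_i=(n+1-i)(x_i-x_{i-1})$ maps this set onto $(0,\infty)^n$, has Jacobian $n!$, and preserves the sum of the coordinates. Hence the variables $Z_i=(n+1-i)(X_{n:i}-X_{n:i-1})$, where $X_{n:0}=0$, are independent and standard exponential. Put

$$S_k(z)=\sum_{i=1}^k\frac{z_i-1}{n+1-i},\qquad N(z)=\Bigl(\sum_{k=1}^n b_{nk}|S_k(z)|^m\Bigr)^{1/m}.$$

Then $X_{n:k}-\mathbb EX_{n:k}=S_k(Z)$, and (1) gives

$$|\overline\Phi_n|\leqslant\Lambda+N(Z)^m. \tag{5}$$

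Changing $z_i$ by $t$ changes each $S_k$ with $k\geqslant i$ by $t/(n+1-i)$ and leaves the other $S_k$ unchanged. By Minkowski's inequality, $N$ is therefore $w_i$-Lipschitz in $z_i$.

Next, $\mathbb ES_k(Z)^2=v_k$ and $1\leqslant r\leqslant2$. Jensen's inequality and the subadditivity of $t\mapsto t^{r/m}$ give

$$(\mathbb EN(Z))^r\leqslant\mathbb EN(Z)^r\leqslant\sum_{k=1}^n b_{nk}^{r/m}\,\mathbb E|S_k(Z)|^r\leqslant\sum_{k=1}^n b_{nk}^{r/m}v_k^{r/2}=\beta^r.$$

The lemma for $F=\lambda N$ and Markov's inequality now show that, for all real $x$ and $0\leqslant\lambda<1/H$,

$$\mathbb P\{N(Z)\geqslant x\}\leqslant\exp\Bigl\{-\lambda x+\lambda\beta+\sum_{i=1}^n\psi(\lambda w_i)\Bigr\}. \tag{6}$$

Take $x=(y-\Lambda)^{1/m}$, $D=B^2+Hy^{1/m}$, and $\lambda=x/D$. Since $x\leqslant y^{1/m}$, we have $1-\lambda H\geqslant B^2/D>0$. Thus, by (4),

$$\sum_{i=1}^n\psi(\lambda w_i)\leqslant\frac{\lambda^2B^2}{2(1-\lambda H)}\leqslant\frac{\lambda^2D}2=\frac{\lambda x}2 .$$

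From (5) and (6) we conclude that

$$\mathbb P\{|\overline\Phi_n|\geqslant y\}\leqslant\exp\Bigl\{-\frac{x^2-2\beta x}{2D}\Bigr\}\leqslant\exp\Bigl\{-\frac{x^2-2\beta y^{1/m}}{2D}\Bigr\},$$

which is (2). $\square$

*Proof of Theorem 2.* Comparing the series term by term, we see that $\psi(\lambda w_i)\leqslant(w_i/H)^2\psi(\lambda H)$ for $0\leqslant\lambda<1/H$. Hence, by (5) and by (6) with $\beta+x$ in place of $x$, the probability in (3) is at most

$$\exp\{-\lambda x+B^2H^{-2}\psi(\lambda H)\}.$$

For $\lambda=x/(B^2+Hx)$, this equals the right-hand side of (3).

Now let $h_{ni}(t)=a_{ni}+b_{ni}|t|^m$, so that equality holds in (5). Choose $j$ with $w_j=H$, and put $W=\sum_iw_i$. If $z_i=1$ for all $i\neq j$, then $N(z)=H|z_j-1|$. By the Lipschitz property, $N(z)\geqslant H(z_j-1)-W$ whenever $0\leqslant z_i\leqslant2$ for all $i\neq j$. Consequently,

$$\mathbb P\{N(Z)\geqslant\beta+x\}\geqslant(1-\mathrm e^{-2})^{n-1}\exp\Bigl\{-1-\frac{\beta+W+x}H\Bigr\}.$$

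Together with (3), this gives the stated asymptotics. $\square$
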